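# Reliable Local Minimizers of Nonconvex Randomized Optimization Problems: Sample Size Bounds Without the Logarithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider semi-infinite optimization problems whose constraints are Boolean expressions in polynomials of $n$ decision variables. The known sample size bounds for their randomized solution grow with the accuracy $\epsilon$ as $(1/\epsilon)\ln(1/\epsilon)$, against $1/\epsilon$ in the convex case. For global minimizers the logarithm is necessary. We ask whether it is necessary for local minimizers. First, under a non-accumulation assumption, we prove that a problem with $O(1/\epsilon)$ sampled constraints has, with any fixed confidence, a local minimizer whose probability of violation is at most $\epsilon$ and whose cost is at most the robust optimal value. Second, we determine the dependence on the dimension: up to logarithmic factors in the size of the problem, $(n/\epsilon)\min\{n,\ln(1/\epsilon)\}$ samples are sufficient and, for small $\epsilon$, necessary. Third, we give a randomized algorithm whose design and validation sample sizes both have the optimal order in $\epsilon$.**

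***Index Terms*—Local minimizers, nonconvex optimization, randomized algorithms, scenario approach, statistical learning theory.**

## I. Introduction

Many robust design problems take the form

$$\min_{\theta\in\Theta}J(\theta)\ \text{ subject to }\ g(\theta,w)=0\ \text{ for all } w\in\mathcal W, \tag{1}$$

where $\Theta\subset\mathbb R^n$ and the binary function $g$ equals one when the design $\theta$ fails under the uncertainty $w$. A randomized strategy keeps $N$ sampled constraints and accepts a probability of violation $\epsilon$. Each sample is a constraint that the solver must handle, so one wants $N$ to be small.

For convex problems, $N$ of order $n/\epsilon$ suffices at fixed confidence [6], and the exact bound is known [7]. For Boolean expressions in polynomials, Alamo, Tempo and Camacho [1, Theorem 8] obtained a bound of order $(n/\epsilon)\ln(1/\epsilon)$ that covers every feasible solution. Related bounds for matrix inequalities are given in [9].

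The logarithm has since been removed under additional structure, such as a reduction to finitely many convex programs [15], [18] or bounded local entropy [22]. Majority votes remove it in classification [16], but a vote of designs is not a design. Stable compression schemes also remove it [5], whereas the bounds for general compression schemes retain it [17]. The nonconvex scenario theory of [8], [13] gives sharp certificates in terms of the number of constraints needed to reproduce the solution. However, inactive constraints contribute to this number, and it is not bounded in terms of $n$.

Our question comes from the algorithm in [1, Section VII]. That algorithm solves sampled problems and tests the candidates on validation samples, as do later sequential methods [2]. For computational reasons, [1, Remark 1] recommends producing the candidates by local search. This raises a statistical question which, to our knowledge, has not been studied:

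*How many samples are needed before the sampled problem has a local minimizer that would pass validation?*

The main contribution of this paper is that, up to logarithmic factors that do not involve $\epsilon$, the answer is

$$\frac n\epsilon\,\min\Big\{n,\ \ln\frac1\epsilon\Big\}. \tag{2}$$

Thus the factor $\ln(1/\epsilon)$ stops growing when it reaches the number of decision variables, and the convex rate $1/\epsilon$ is recovered. The local minimizer can be chosen to cost no more than the global optimum of (1). We also show that local minimizers and validation are both needed, since neither removes the logarithm alone.

The results concern orders of growth. The constants are explicit but too large for numerical use, and we do not claim that a particular descent method finds the reliable minimizer.

## II. Sampled Problems and Their Local Minimizers

A probability measure $\Pr_{\mathcal W}$ is given, and samples are drawn from it independently. All events under consideration are assumed measurable. We write $[M]=\{1,\dots,M\}$.

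### A. Definitions

For a multisample $\mathrm w=(w^{(1)},\dots,w^{(M)})$, the probability of violation and the empirical mean are

$$E_g(\theta)=\Pr\nolimits_{\mathcal W}\{w:g(\theta,w)=1\},\qquad \hat E_g(\theta,\mathrm w)=\frac{|V(\theta)|}{M},$$

where $V(\theta)=\{i\in[M]:g(\theta,w^{(i)})=1\}$. Each $Z\subseteq[M]$ defines the sampled problem

$$\mathrm P(Z):\qquad \min_{\theta\in\Theta}J(\theta)\ \text{ subject to }\ g(\theta,w^{(i)})=0,\quad i\in Z.$$

We denote by $J^*$ the optimal value of (1) and by $J_M$ that of $\mathrm P([M])$. Clearly $J_M\le J^*$.

*Definition 1 (Local Minimizer):* A feasible point of $\mathrm P(Z)$ is a local minimizer if it has a neighborhood containing no feasible point of smaller cost.

*Definition 2 (Active Constraint):* The constraint $w$ is active at $\theta$ if $\theta$ lies on the boundary, relative to $\Theta$, of $\Theta_w=\{\theta'\in\Theta:g(\theta',w)=0\}$.

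*Definition 3 (Boolean Function):* The function $g$ is $(\alpha,k)$-Boolean if, for each $w$, it is a Boolean combination of sign conditions on $k$ polynomials in $\theta$ of degree at most $\alpha$.

### B. Assumptions

*Assumption 1 (Polynomial Structure):* The set $\Theta$ is compact and semialgebraic, $J$ is continuous and semialgebraic, $g$ is $(\alpha,k)$-Boolean, every $\Theta_w$ is closed, and (1) is feasible.

*Assumption 2 (Non-Accumulation):* For each fixed $\theta\in\Theta$, the probability that $w$ is active at $\theta$ is zero.

Under Assumption 1 every sampled problem has a global minimizer. Assumption 2 is a standard type of condition in scenario theory [12]. For polynomial constraints $f_i(\theta,w)\le0$, it holds whenever $f_i(\theta,w)=0$ has probability zero for each $\theta$ and $i$. We use it only through the following consequence.

*Lemma 1:* Under Assumptions 1 and 2, with probability one there is no $\theta\in\Theta$ at which more than $n$ of the $M$ sampled constraints are active.

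*Proof:* See Appendix I.

## III. Some Results From Statistical Learning Theory

This section recalls the two known results that we need. Throughout the paper,

$$d=2n\log_2(4e\alpha k).$$

*Lemma 2 ([1, Lemma 2] and Sauer's Lemma):* An $(\alpha,k)$-Boolean function has VC-dimension at most $d$. Hence, for every $U\subseteq[M]$, there are at most $(|U|+1)^d$ distinct sets $V(\theta)\cap U$.

Let $p_g(M,\epsilon,\rho)$ be the probability that some $\theta\in\Theta$ satisfies $\hat E_g(\theta,\mathrm w)\le\rho$ and $E_g(\theta)>\hat E_g(\theta,\mathrm w)+\epsilon$.

*Theorem 1 ([1, Theorem 7]):* Let $\epsilon,\delta\in(0,1)$ and $\rho\in[0,1)$. Then $p_g(M,\epsilon,\rho)<\delta$ whenever

$$M\ge\frac{5(\rho+\epsilon)}{\epsilon^2}\Big(\ln\frac4\delta+d\ln\frac{40(\rho+\epsilon)}{\epsilon^2}\Big).$$

## IV. Sample Size Bounds for Local Minimizers

Define

$$B=\log_2n+7,\qquad A=256\,dB^2,\qquad \kappa=2100\,n\,dB^2 .$$

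These constants depend only on $n$, $\alpha$ and $k$. The next theorem is the main result of the paper.

*Theorem 2:* Let Assumptions 1 and 2 hold, let $\epsilon,\delta\in(0,1)$, and suppose that

$$N\ge\frac{\kappa}{\epsilon\,\delta}. \tag{3}$$

Then, with probability at least $1-\delta$, the problem with $N$ sampled constraints has a local minimizer $\hat\theta$ such that

$$E_g(\hat\theta)\le\epsilon\qquad\text{and}\qquad J(\hat\theta)\le J^*.$$

The bound (3) has the same dependence on $\epsilon$ and $\delta$ as the convex bound of [6]. Section VI obtains high confidence from $O(\ln(1/\delta))$ problems whose size is bounded independently of $\delta$.

We derive Theorem 2 from a statement about a fixed list of constraints. It is a nonconvex counterpart of the sampling lemma of Gärtner and Welzl [14].

*Theorem 3:* Let Assumption 1 hold. Fix $\mathrm w\in\mathcal W^M$ such that at most $n$ of its constraints are active at any point of $\Theta$. Let $\rho\in(0,1)$, and let $S$ be a uniformly random subset of $[M]$ of cardinality $N\ge1$. Then, with probability at least $1-\kappa/(\rho N)$, the problem $\mathrm P(S)$ has a local minimizer $\hat\theta$ such that

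$$\hat E_g(\hat\theta,\mathrm w)\le\rho\qquad\text{and}\qquad J(\hat\theta)\le J_M. \tag{4}$$

Methods that count all the locally determined solutions, such as [11], do not directly give this result, because almost all local minimizers may violate (4). We count instead the ways in which a set $S$ that fails can be repaired by adding constraints. On average there are few, while a set that fails must have many.

### A. Counting Completions

Call $Z\subseteq[M]$ *successful* if $\mathrm P(Z)$ has a local minimizer satisfying (4). This property is not monotone, since adding a constraint may cut that minimizer off.

*Definition 4 (Completion):* A nonempty set $F\subseteq[M]\setminus S$ is a completion of $S$ if $S\cup F$ is successful and $S\cup F'$ is unsuccessful for every proper subset $F'$ of $F$.

In particular, a successful set has no completions. The next proof adapts the minimum fragment argument that Park and Pham [20] developed for monotone properties.

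*Lemma 3:* In the setting of Theorem 3, every completion has at most $n$ elements. The expected number of completions of $S$ with $l$ elements is at most $\binom nl(M/N)^l$.

*Proof:* For each successful $Z$, fix a local minimizer $\theta_Z$ of $\mathrm P(Z)$ satisfying (4). Let $Z_{\rm act}\subseteq Z$ index the constraints active at $\theta_Z$, so that $|Z_{\rm act}|\le n$. The other constraints in $Z$ hold on a neighborhood of $\theta_Z$ in $\Theta$. Therefore $\theta_Z$ is a local minimizer of $\mathrm P(Z')$ whenever $Z_{\rm act}\subseteq Z'\subseteq Z$, and every such $Z'$ is successful.

Let $F$ be a completion of $S$ and put $Z=S\cup F$. Then $S\cup(F\cap Z_{\rm act})$ is successful, and minimality gives $F\subseteq Z_{\rm act}$. Hence $|F|\le n$, and each $Z$ arises from at most $\binom nl$ pairs $(S,F)$ with $|F|=l$. The expected number is thus at most

$$\binom nl\binom M{N+l}\Big/\binom MN\le\binom nl\Big(\frac MN\Big)^l.\qquad\blacksquare$$

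### B. Nets That Avoid a Sparse Family

Given $s>0$, call $H\subseteq[M]$ an *$s$-net* if it meets every set $V(\theta)$ with $|V(\theta)|\ge s$.

*Lemma 4:* Let $\mathcal F$ be a family of nonempty subsets of $[M]$, each with at most $n$ elements. If

$$\sum_{F\in\mathcal F}\Big(\frac{A|F|}{s}\Big)^{|F|}\le\frac12, \tag{5}$$

then there is an $s$-net that contains no member of $\mathcal F$.

*Proof:* See Appendix II.

This is the step at which the logarithm disappears. A uniformly random net may need density of order $(d/s)\ln(M/s)$, and using such a net would put $\ln(M/s)$ into (5). We need no bound on the cardinality of the net, however. It is enough to thin out the few indices that occur in members of $\mathcal F$.

### C. Proofs of the Bounds

*Proof of Theorem 3:* Put $s=\rho M$, and let $\Psi(S)$ be the sum in (5) taken over the completions of $S$.

Suppose that $S$ is unsuccessful, and let $H$ be any $s$-net. A global minimizer $\theta$ of $\mathrm P(S\cup H)$ has cost at most $J_M$. It also satisfies $V(\theta)\cap H=\emptyset$, and hence $|V(\theta)|<s$. Thus $S\cup H$ is successful. An inclusion-minimal $F\subseteq H\setminus S$ for which $S\cup F$ is successful is then a completion of $S$.

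We have shown that every $s$-net contains a completion. By Lemma 4, $\Psi(S)>1/2$ for every unsuccessful $S$.

On the other hand, Lemma 3 and the inequality $\binom nl\le(en/l)^l$ give

$$\mathbb E\,\Psi(S)\le\sum_{l=1}^n\Big(\frac{Al}{\rho M}\Big)^l\Big(\frac{en}{l}\Big)^l\Big(\frac MN\Big)^l\le\sum_{l\ge1}x^l,\qquad x=\frac{eAn}{\rho N}.$$

If $x\le1/3$, Markov's inequality bounds the probability that $S$ is unsuccessful by $2x/(1-x)\le3x$. If $x>1/3$, the bound $3x$ is trivial. Finally, $3eAn\le\kappa$. ∎

*Proof of Theorem 2:* Fix $\rho\in(0,\epsilon)$, and extend the $N$ samples to a multisample of length $M$. By Lemma 1, Theorem 3 applies to it with probability one. By exchangeability, $[N]$ is successful with the same probability as a random subset of cardinality $N$.

Outside an event of probability $p_g(M,\epsilon-\rho,\rho)$, every point satisfying (4) has $E_g\le\epsilon$ and $J\le J^*$. The conclusion of the theorem therefore fails with probability at most

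$$\frac{\kappa}{\rho N}+p_g(M,\epsilon-\rho,\rho).$$

By Theorem 1 the second term vanishes as $M\to\infty$. Letting $\rho$ then tend to $\epsilon$ completes the proof. ∎

*Corollary 1:* There is an absolute constant $C$ such that, under Assumptions 1 and 2 and for $\epsilon\le1/2$, the conclusion of Theorem 2 holds with probability at least $1/2$ whenever

$$N\ge C\ln(2\alpha k)\,\frac n\epsilon\,\min\Big\{n\ln^2(2n),\ \ln\frac1\epsilon\Big\}.$$

*Proof:* The first term of the minimum comes from Theorem 2. For the second, apply Theorem 1 with $\rho=0$ to a global minimizer. ∎

*Remark 1 (Stationary Points):* Suppose that $J$ is a polynomial and that $\Theta$ and each $\Theta_w$ are given by finitely many simultaneous nonstrict polynomial inequalities. Every global minimizer is then a Fritz John point. By Carathéodory's theorem, a Fritz John point is certified by at most $n+1$ constraints, which can replace $Z_{\rm act}$ in Lemma 3. Thus Theorem 2 holds for Fritz John points without Assumption 2, with $n+1$ in place of $n$ in the constants.

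## V. Lower Bounds on the Sample Size

### A. Dependence on the Number of Decision Variables

The constant $\kappa$ is essentially quadratic in $n$, whereas the convex bound is linear. The next theorem shows that this is unavoidable.

*Theorem 4:* Let $n\ge7$, $b=\lfloor(n-1)/3\rfloor$ and $0<\epsilon\le1/(4b)$. Let $T$ be the largest integer such that $b^T\le\min\{2^b,1/(4\epsilon)\}$. There is a problem satisfying Assumptions 1 and 2, with quadratic cost and a $(1,7)$-Boolean constraint, that has the following property. If

$$N\le\frac{bT}{16\,\epsilon}, \tag{6}$$

then, with probability at least $1-2\cdot4^{-b}$, every local minimizer of the sampled problem has probability of violation $2\epsilon$.

*Proof:* See Appendix III.

The right-hand side of (6) is at least a constant multiple of (2) divided by $\ln n$. For fixed $\alpha$ and $k$, it therefore matches Corollary 1 within a factor $O(\ln^3n)$, uniformly over $\epsilon\le1/(4b)$.

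### B. Three Cases in Which the Logarithm Remains

The next result uses the familiar coupon collector obstruction; see [3], [5] for its role in learning.

*Theorem 5:* Let $\epsilon<1/2$, $m=\lceil1/\epsilon\rceil-1$ and $N\le\frac12(m-1)\ln m$. In each case below, $g$ is $(2,1)$-Boolean and the stated failure has probability at least $1-6/\sqrt m$.

(i) There is a problem with $n=1$, satisfying Assumptions 1 and 2, for which the global minimizer of the sampled problem has $E_g>\epsilon$.

(ii) There are $m+1$ problems with $n=1$, satisfying Assumptions 1 and 2 and differing only in the uncertainty, such that any rule mapping $N$ samples to a design returns one with $E_g>\epsilon$ on at least one of them.

(iii) There is a problem with $n=2$, satisfying Assumption 1 but not Assumption 2, for which every local minimizer of the sampled problem has $E_g>\epsilon$.

*Proof:* See Appendix IV.

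By (i), "local" cannot be replaced by "global" in Theorem 2. By (ii), the design samples alone cannot identify the reliable minimizer. By (iii), Assumption 2 cannot be dropped.

## VI. A Randomized Algorithm

The following algorithm separates design from validation, as in [1, Section VII]. All its sampled problems have the same size.

(i) Given $\epsilon,\delta\in(0,1)$, set

$$M=\Big\lceil\frac{20}{\epsilon}\Big(\ln\frac8\delta+d\ln\frac{160}{\epsilon}\Big)\Big\rceil,\qquad N=\min\Big\{M,\Big\lceil\frac{4\kappa}{\epsilon}\Big\rceil\Big\},\qquad R=\Big\lceil\log_2\frac2\delta\Big\rceil.$$

(ii) Draw a validation multisample $\mathrm w$ of length $M$.

(iii) Choose independent uniformly random subsets $S_1,\dots,S_R$ of $[M]$, each of cardinality $N$.

(iv) Among the local minimizers of $\mathrm P(S_1),\dots,\mathrm P(S_R)$ that satisfy $\hat E_g(\theta,\mathrm w)\le\epsilon/2$, return one of least cost. If there is none, report failure.

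*Remark 2 (Optimization):* The least cost in step (iv) is attained. Each locally minimal value is the minimum of $J$ over the feasible points of a ball with rational center and radius. These values therefore form a countable semialgebraic set, which is finite. Note that step (iv) searches among all local minimizers, so a single descent does not implement it.

*Property 1 (Validation and Cost):* Under Assumptions 1 and 2, with probability at least $1-\delta$ the algorithm returns $\hat\theta$ with

$$E_g(\hat\theta)\le\epsilon\qquad\text{and}\qquad J(\hat\theta)\le J_M\le J^*.$$

*Proof:* Condition on $\mathrm w$ and take $\rho=\epsilon/2$. If $N=M$, every $S_i$ is successful. Otherwise, by Lemma 1 and Theorem 3, each is successful with probability at least $1/2$. Hence all are unsuccessful with probability at most $2^{-R}\le\delta/2$. If one is successful, the returned point satisfies (4). Theorem 1 gives $p_g(M,\epsilon/2,\epsilon/2)<\delta/2$, and the claim follows. ∎

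The algorithm thus does at least as well in cost as the global solution with all $M$ constraints, while each problem it examines has at most $\lceil4\kappa/\epsilon\rceil$ constraints. The order $1/\epsilon$ of $N$ is optimal for randomly drawn design samples, by Theorem 4. The order $(1/\epsilon)\ln(1/\epsilon)$ of $M$ is optimal for procedures that know the uncertainty only through samples, by Theorem 5(ii).

## VII. Conclusion

Under non-accumulation, a polynomial problem with $O(1/\epsilon)$ sampled constraints is likely to have a local minimizer that is $\epsilon$-feasible and at least as cheap as the robust optimum. The factor $\ln(1/\epsilon)$ of the statistical learning bounds is replaced by $\min\{n,\ln(1/\epsilon)\}$, up to logarithms in the size of the problem, and this replacement is sharp. We leave open whether the factor $1/\delta$ in (3) can be reduced to $\ln(1/\delta)$ for a single sampled problem, and what the exact power of $\ln n$ is.

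## Appendix I
## Proof of Lemma 1

We use standard properties of semialgebraic sets [4]. The relative boundary $\partial\Theta_w$ is semialgebraic. Let $Y\subseteq\Theta$ be a fixed semialgebraic set of dimension $j\ge0$. Decompose it into finitely many cells, and choose a countable set $Q\subseteq Y$ that contains a dense subset of each cell of dimension $j$.

If $Y\cap\partial\Theta_w$ has dimension $j$, it contains a nonempty relatively open subset of one of these cells, and hence a point of $Q$. By Assumption 2 this has probability zero.

Start from $Y=\Theta$ and intersect successively with the boundaries of $n+1$ independent constraints. Almost surely the dimension drops at every step until the set is empty, so the final intersection is empty. A union bound over the subsets of $[M]$ of cardinality $n+1$ proves the lemma. ∎

## Appendix II
## Proof of Lemma 4

The proof uses repeated halving with summable losses, a technique from the quasi-uniform sampling of Varadarajan [21] and Chan *et al.* [10].

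If $s\le A$, every term in (5) is at least one. Then $\mathcal F$ is empty and $[M]$ is the required net. Otherwise, let $m\ge1$ be the integer with $2^{m-1}<s/A\le2^m$. For $j\ge1$ put

$$\beta_j=\min\{1,(n2^{-j})^{1/4}\},\qquad h_j=2^j\beta_j^2,\qquad\gamma_j=\frac{\beta_j}{2B},\qquad\eta_j=\exp(-2^{1+j/2}).$$

Then $h_j=\min\{2^j,\sqrt{n2^j}\}\ge2^{j/2}$ and $\sum_j\eta_j<1/10$. Moreover,

$$\sum_j\beta_j\le\log_2n+\frac1{1-2^{-1/4}}\le B,$$

so that $\sum_j\gamma_j\le1/2$. Define $t_m=s$ and $t_{j-1}=(1-\gamma_j)t_j/2$. It follows that

$$t_j\ge\tfrac12\,s\,2^{j-m}\ge\tfrac14\,A\,2^j,\qquad0\le j\le m. \tag{7}$$

We construct sets $[M]=X_m\supseteq X_{m-1}\supseteq\dots\supseteq X_0$. Let $\mathcal F_j$ consist of the members of $\mathcal F$ contained in $X_j$, let $U_j$ be their union, and let

$$\Phi_j=\sum_{F\in\mathcal F_j}\big(|F|2^{-j}\big)^{|F|}.$$

We maintain two conditions.

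(a) $\Phi_j\le\frac12\prod_{i=j+1}^m(1-\eta_i)^{-1}$. In particular, $\Phi_j<1$.

(b) Every set $V=V(\theta)$ with $|V|\ge s$ either meets $X_j\setminus U_j$ or satisfies $|V\cap U_j|\ge t_j$.

Both hold for $j=m$. Suppose that they hold for some $j\ge1$. From (a) and $l\le2^l$ we obtain

$$|U_j|\le\sum_{F\in\mathcal F_j}|F|\le\Phi_j\max_{1\le l\le n}l\Big(\frac{2^j}{l}\Big)^l\le\max_{1\le l\le n}\Big(\frac{2^{j+1}}{l}\Big)^l.$$

The inequalities $\ln z\le z/e$ and $\ln z\le2\sqrt z/e$ show that the logarithm of the last maximum is at most $1.05\,h_j$. Hence $\ln(|U_j|+1)\le2h_j$. By Lemma 2, there are at most $e^{2dh_j}$ distinct sets $V(\theta)\cap U_j$.

Obtain $X_{j-1}$ from $X_j$ by deleting each element of $U_j$ independently with probability $1/2$. Consider a subset of $U_j$ with at least $t_j$ elements. By the multiplicative Chernoff bound and (7), it retains fewer than $t_{j-1}$ elements with probability at most

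$$\exp\Big(-\frac{\gamma_j^2t_j}{4}\Big)\le\exp\Big(-\frac{Ah_j}{64B^2}\Big)=e^{-4dh_j}.$$

Let $\mathcal E$ be the event that every set $V(\theta)\cap U_j$ with at least $t_j$ elements retains at least $t_{j-1}$ of them. Its probability is at least $1-e^{-2dh_j}\ge1-\eta_j$.

On $\mathcal E$, condition (b) holds for $j-1$. Indeed, $X_j\setminus U_j\subseteq X_{j-1}\setminus U_{j-1}$, so the first alternative persists. Under the second alternative, the retained elements either include one outside $U_{j-1}$ or all belong to $U_{j-1}$.

Each $F\in\mathcal F_j$ survives with probability $2^{-|F|}$, so $\mathbb E\,\Phi_{j-1}=\Phi_j$. Therefore some outcome in $\mathcal E$ has $\Phi_{j-1}\le\Phi_j/(1-\eta_j)$. Fixing that outcome gives (a) for $j-1$.

For $j=0$, every term of $\Phi_0$ is at least one, while $\Phi_0<1$. Thus $\mathcal F_0$ and $U_0$ are empty. Since $t_0>0$, condition (b) shows that $X_0$ is an $s$-net. ∎

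## Appendix III
## Proof of Theorem 4

Consider a set of nonroot vertices in a rooted tree. Either it contains all the children of some vertex, or it misses a path from the root to a leaf. This alternative was used for covering problems by Pach, Tardos and Tóth [19]. We turn it into a descent, and reuse the same $2b$ coordinates along $b$ consecutive trees.

*1) Words and types.* Note that $b\ge2$ and $T\ge1$. Consider the words $a$ over $[b]$ of length $|a|\le bT$. Cut each word into $b$ consecutive blocks $a^{(1)},\dots,a^{(b)}$ of length $T$, where the final blocks may be short or empty.

The *type* of a nonempty word is $(c,a^{(c)})$, where $c$ indexes its last nonempty block. The type determines the length of the word. There are at most $2b^{T+1}$ types. They split into at most $2b^T$ *groups* $\{(c,\sigma i):i\in[b]\}$, and the types of the children $a1,\dots,ab$ of any word with $|a|<bT$ form a group.

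*2) Design set and cost.* Associate the interval $(0,1)$ with the empty word. Obtain $I(\sigma1),\dots,I(\sigma b)$ by cutting $I(\sigma)$ into $b$ equal open intervals. Use the coordinates

$$\theta=(h,x,y^0,y^1)\in\mathbb R\times\mathbb R^b\times\mathbb R^b\times\mathbb R^b,$$

and set the remaining $n-3b-1$ coordinates to zero.

For each word $a$, define a point $q_a$ as follows. Its coordinate $h$ is $|a|$, and $x_c$ is the midpoint of $I(a^{(c)})$. The vector $y^{|a|\bmod2}$ is the unit vector indexed by the last letter of $a$, or by $1$ if $a$ is empty. The other $y$-vector is zero.

For $|a|<bT$, let $\Delta_a$ be the simplex with vertices $q_a,q_{a1},\dots,q_{ab}$, and denote the barycentric coordinates by $\lambda_0,\dots,\lambda_b$. On $\Delta_a$,

$$h=|a|+1-\lambda_0,\qquad x_c\in I(a^{(c)}),\qquad y^{(|a|+1)\bmod2}=(\lambda_1,\dots,\lambda_b). \tag{8}$$

By (8), simplices of distinct words of equal length are disjoint. The only intersections are $\Delta_a\cap\Delta_{ai}=\{q_{ai}\}$. Let $\Theta$ be the union of the simplices, and let $J=-3h-\|y^0\|^2-\|y^1\|^2$. On $\Delta_a$ this reads

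$$J=-3(|a|+1-\lambda_0)-\sum_{i=0}^b\lambda_i^2. \tag{9}$$

*3) Constraints.* For a type $\tau$, let $\phi_\tau(q_a)=1$ if some prefix of $a$, possibly $a$ itself, has type $\tau$, and let $\phi_\tau(q_a)=0$ otherwise. Extend $\phi_\tau$ affinely to each simplex. It is continuous on $\Theta$.

The uncertainty $w=(\tau,u)$ imposes $\phi_\tau(\theta)\le u$. Each type has probability $2\epsilon/(bT)$, and $u$ is independent and uniform on $(0,1/b)$. These probabilities sum to at most $4\epsilon b^T/T\le1$. The remaining probability goes to a constraint that always holds.

Every $\Theta_w$ is closed, and the point of the empty word satisfies all constraints. Assumption 2 holds because an active constraint has $\phi_\tau(\theta)=u$.

To check the Boolean structure, let $\tau=(c,\sigma i)$ and $\ell=(c-1)T+|\sigma|+1$. By (8), a point of $\Theta$ violates $(\tau,u)$ exactly when

$$\big[\,h>\ell,\ x_c\in I(\sigma i)\,\big]\quad\text{or}\quad\big[\,\ell-1<h\le\ell,\ x_c\in I(\sigma),\ y_i^{\ell\bmod2}>u\,\big].$$

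This expression involves seven affine functions, so Assumption 1 holds with $(\alpha,k)=(1,7)$.

*4) Local minimizers.* Under (6), all $b$ types of a given group are sampled with probability at most $(2\epsilon N/(bT))^b\le8^{-b}$. There are at most $2^{b+1}$ groups. Hence, with probability at least $1-2\cdot4^{-b}$, every group has an unsampled type. Assume that this is the case.

Let $\theta$ be a feasible point that is not a leaf, that is, not of the form $q_a$ with $|a|=bT$. Choose $\Delta_a\ni\theta$ such that $\theta$ is none of $q_{a1},\dots,q_{ab}$. On $\Delta_a$, the function $\phi_\tau$ equals $\lambda_i$ if $\tau$ is the type of $ai$, and it is constant for all other types.

If $\lambda_0>0$, move a small weight from $\lambda_0$ to $\lambda_i$, where the type of $ai$ is unsampled. Feasibility is preserved. By (9), the derivative of the cost in this direction is $-3+2\lambda_0-2\lambda_i<0$.

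If $\lambda_0=0$, let $\lambda_i$ be a largest coordinate. Since $\lambda_i\ge1/b$ and $\theta$ is feasible, the type of $ai$ is unsampled. Some other $\lambda_j$ is positive. Moving a small weight $t>0$ from $\lambda_j$ to $\lambda_i$ preserves feasibility and changes the cost by $-2t(\lambda_i-\lambda_j)-2t^2<0$.

Consequently, every local minimizer is a leaf. A leaf violates the constraints of exactly $bT$ types, so its probability of violation is $2\epsilon$. ∎

## Appendix IV
## Proof of Theorem 5

Let $Y$ be the number of labels missed by $N$ uniform draws from $m$ labels. Its mean is

$$\mu=m(1-1/m)^N\ge m\,e^{-N/(m-1)}\ge\sqrt m.$$

The indicators of missed labels are negatively correlated, so the variance of $Y$ is at most $\mu$. Chebyshev's inequality gives

$$\Pr\{Y=0\}\le\mathbb E\,\frac1{Y+1}\le\frac4\mu+\frac2\mu\le\frac6{\sqrt m}. \tag{10}$$

For (i) and (ii), take $\Theta=[0,m+1]$ and $J(\theta)=\theta$. The uncertainty $(i,u)$ imposes

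$$(\theta-i+1/2)^2\ge(1/2+u)^2.$$

In problem $j\in[m+1]$, the label $i$ is uniform on $[m+1]\setminus\{j\}$, and $u$ is independent and uniform on $(0,1/4)$. The point $j-1/2$ is robustly feasible, and both assumptions hold. Every $\theta\notin[j-1,j]$, and every endpoint shared with another unit cell, has $E_g(\theta)\ge1/m>\epsilon$. Thus a given $\theta$ has $E_g(\theta)\le\epsilon$ in at most one of the problems.

In problem $m+1$, if a label $i\le m$ is missed, then $i-1/2$ is feasible for the sampled problem. The global minimizer then lies in $[0,m)$, and (10) proves (i).

For (ii), choose $j$ uniformly at random. Given the samples, $j$ is uniform over the $Y+1$ unseen labels. Any rule therefore succeeds with probability at most $\mathbb E[1/(Y+1)]$ on average over $j$. By (10), this proves (ii).

For (iii), let $\Theta$ be the closed unit disc, let $J(\theta)=-\|\theta\|^2$, and let $w$ be uniform on the unit circle. Impose

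$$(w^T\theta)^2\le\cos^2\!\Big(\frac{\pi}{2m}\Big)\|\theta\|^2.$$

The origin is robustly feasible, and every other point has $E_g=1/m$. Fix $m$ equally spaced diameters. Almost surely each sample excludes the nonzero points of exactly one of them, and that diameter is uniformly distributed. By (10), with probability at least $1-6/\sqrt m$ a whole diameter remains feasible. The origin is then not a local minimizer, which proves (iii). ∎
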